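\documentclass[11pt]{article}
\usepackage{times}
\usepackage{booktabs}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Proportionality Degree of Almost Committee Monotone Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
In approval-based multiwinner elections, Proportional Approval Voting (PAV) gives a cohesive group that deserves $\ell$ seats at least $\ell-1$ representatives on average. However, it may dismiss its winners when the committee grows. We determine, up to constant factors, how much stability is compatible with a guarantee of the form $\ell-L$. For every $\eps\in(0,1)$ and every election there is a single ranking of the candidates such that, for each $k$, its top $\lceil(1-\eps)k\rceil$ members extend to a size-$k$ committee with the guarantee $\ell-O(1/\eps)$. The loss does not depend on $\ell$, on $k$, or on the size of the election. This is tight: a rule that dismisses at most an $\eps$-fraction of a committee whenever its size is increased must lose $\Omega(1/\eps)$ as $\eps\to0$. We also show that if the committees for $r$ prescribed sizes must be exactly nested, then the optimal worst-case loss is $\Theta(r)$. As a consequence, a random ranking can give every cohesive group its full share of every prefix in expectation.
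\end{abstract}

\section{Introduction}

An approval-based committee rule (ABC rule) selects $k$ candidates, given the sets of candidates that the voters approve. In many applications the number $k$ is not settled once and for all. A department makes offers before it knows how many positions it has, a council is enlarged, or a user of a discussion platform asks to see more proposals~\cite{EFSS17,SLBPE17}. We would then like the rule to be \emph{committee monotone}, meaning that a winner remains a winner when seats are added. We would also like each committee to represent the voters proportionally. The rule with the best proportionality guarantee is far from meeting the first requirement.

\begin{example}
Three voters approve $\{c_1,c_3\}$, three approve $\{c_2,c_3\}$, two approve only $c_1$, and two approve only $c_2$. For one seat, Proportional Approval Voting (PAV) elects $c_3$. For two seats it elects $\{c_1,c_2\}$, whose score is $10$, against $9.5$ for each pair containing $c_3$. Thus the whole committee is replaced.
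\end{example}

Skowron~\cite{Sko21} proposed to treat such conflicts quantitatively. He measured rules by their \emph{proportionality degree}: the average number of representatives guaranteed to a cohesive group that is large enough to deserve $\ell$ seats. For PAV the degree is $\ell-1$, which is optimal~\cite{AEHLSS18}. For the two classic committee monotone rules, Phragm\'en's Sequential Rule and Sequential PAV, he found that a constant \emph{fraction} of the representation can be lost. These results compare particular rules, and each of these rules is either monotone or not. A designer who weighs the two goals needs to know more, namely how much proportionality must be given up for a prescribed amount of stability when any rule may be used.

We answer this question by measuring monotonicity as well. Call a rule \emph{$\eps$-monotone} if, for all $k<k'$, at most $\eps k$ of the winners for size $k$ lose their seats at size $k'$. The size $k'$ may be arbitrarily large, so the dismissals are not allowed to accumulate over many enlargements. Say that a rule has \emph{loss} at most $L$ if its proportionality degree is at least $\ell-L$ for all~$\ell$.

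Our main result is that the optimal loss of an $\eps$-monotone rule is $\Theta(1/\eps)$ as $\eps\to0$ (Theorems~\ref{thm:main} and~\ref{thm:hard}). For instance, one can fill $99\%$ of the seats from a ranking that does not depend on $k$, and still be within an additive constant of the guarantee of PAV. We also consider the case where no winner may ever be dismissed, but only $r$ committee sizes are of interest. The optimal worst-case loss is then $\Theta(r)$ (Theorems~\ref{thm:nested} and~\ref{thm:hard}). Together, the two results show why the main theorem is not immediate. Each exact enlargement can cost a constant number of representatives, and these costs add up without bound. Yet keeping a small fraction of the seats provisional removes the accumulation entirely.

Our results are asymptotic. The constant in the main theorem is large, and we do not study running times. We also do not settle whether committee monotonicity is compatible with extended justified representation~\cite{LS23}. We obtain the two properties together only in approximate forms.

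\section{The Model}

We write $[t]=\{1,\ldots,t\}$ and $t^+=\max(t,0)$. An election consists of a set $N=[n]$ of voters, a set $C$ of $m$ candidates, and a profile $A$ that assigns an approval set $A(i)\subseteq C$ to each voter. For $W\subseteq C$ let $u_i(W)=|A(i)\cap W|$.

We will often work with vectors indexed by the voters, such as $u(W)$ or the indicator vector $\one_c$ of the supporters of $c$. Arithmetic operations on such vectors are performed coordinatewise. We write $\avg[f]=\frac1n\sum_{i}f_i$ and $\Var[f]=\avg[f^2]-\avg[f]^2$.

\subsection{Committee Monotonicity and Its Relaxation}

An ABC rule $\calR$ assigns to each profile $A$ and each $k\in[m]$ a committee $\calR(A,k)\subseteq C$ of size $k$; we assume that ties are broken in some way. For example, PAV selects a committee maximizing $\sum_i\sum_{j=1}^{u_i(W)}1/j$.

\begin{definition}
For $\eps\ge0$, a rule $\calR$ is \emph{$\eps$-monotone} if $|\calR(A,k)\setminus\calR(A,k')|\le\eps k$ for every profile $A$ and all $k<k'\le m$.
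\end{definition}

For $\eps=0$ this is committee monotonicity, and the committees are then the prefixes of a ranking of $C$.

\subsection{Proportionality Degree and Loss}

For a positive integer $\ell$, a group $V\subseteq N$ is \emph{$(\ell,k)$-cohesive} if $|V|\ge\ell n/k$ and its members approve at least $\ell$ common candidates. Its satisfaction from a set $W$ is $\sat_V(W)=\frac1{|V|}\sum_{i\in V}u_i(W)$.

\begin{definition}
A set $W\subseteq C$ has \emph{loss at most $L$ for size $k$} if $\sat_V(W)\ge\ell-L$ for every $\ell$ and every $(\ell,k)$-cohesive group $V$. If no size is mentioned, we mean $k=|W|$. A rule has loss at most $L$, or \emph{proportionality degree} at least $\ell-L$, if all the committees that it returns have loss at most $L$.
\end{definition}

Note that adding candidates to a set cannot increase its loss for a fixed size $k$, and that every set has loss at most $k$ for size $k$.

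Average satisfaction was introduced by S\'anchez-Fern\'andez et al.~\cite{SEL17}. Aziz et al.~\cite{AEHLSS18} showed that PAV has loss $1$ and that no rule does better. Guarantees for committee monotone rules were first given by Skowron et al.~\cite{SLBPE17}. Skowron~\cite{Sko21} proved that the degree of Phragm\'en's Sequential Rule lies between $(\ell-1)/2$ and $\ell/2$. For Sequential PAV he obtained a guarantee of about $0.69\ell-1$ for $k\le200$, and an upper bound of about $0.75\ell$ on the degree. Papasotiropoulos~\cite{Pap26} showed that Reverse Sequential PAV has degree $0$. For each of these three monotone rules the loss is therefore linear in $\ell$. Table~\ref{tab:results} places our results next to the known ones.

\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Stability requirement} & \textbf{Achievable loss} & \textbf{Unavoidable loss}\\
\midrule
none & $1$ \cite{AEHLSS18} & $1$ \cite{AEHLSS18}\\
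nested for $r$ sizes & $r$ (Theorem~\ref{thm:nested}) & $\frac r{128}-1$ (Theorem~\ref{thm:hard})\\[2pt]
$\eps$-monotone, $0<\eps<1$ & $\frac{28000}\eps$ (Theorem~\ref{thm:main}) & $\frac1{256\eps}-3$ (Theorem~\ref{thm:hard})\\
\bottomrule
\end{tabular}
\caption{The worst-case loss under different stability requirements.}
\label{tab:results}
\end{table}

Two other lines of work are closely related to ours.
\begin{description}
\item[Justified Representation.] Extended justified representation (EJR)~\cite{ABCEFW17} asks that some member of each $(\ell,k)$-cohesive group have $\ell$ representatives. A committee with loss at most $L$ satisfies this requirement up to $L$ representatives. Brill and Peters~\cite{BP23} strengthened EJR to EJR+, and showed that nested EJR+ committees exist for any two \emph{consecutive} sizes. Becker and Frank~\cite{BF26} proved that no committee monotone rule satisfies both EJR and weak Pareto optimality. Our negative results use no efficiency axiom.
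\item[Apportionment.] When each candidate has arbitrarily many copies, EJR is compatible with committee monotonicity~\cite{BGPSW24}. Our hard elections are of this kind, so they separate EJR from guarantees on average satisfaction. For classic party-list apportionment, G\"olz et al.~\cite{GPP22} combine monotonicity with exact proportionality in expectation. Corollary~\ref{cor:random} is in the same spirit and applies to arbitrary approval sets.
\end{description}

\subsection{Completions}

All our committees are obtained by completing a given set with a shifted version of PAV. For $U\subseteq C$, $k\ge1$ and a real $a\ge0$, a \emph{$(k,a)$-completion} of $U$ is a set $W\supseteq U$ that maximizes
\[
k\cdot\avg\Big[\sum_{j=1}^{u(W)}\frac1{j+a}\Big]-|W|
\]
among all supersets of $U$. There is no constraint on $|W|$, so our task will always be to show that $|W|\le k$. The next lemma is the usual marginal-contribution argument for PAV~\cite{AEHLSS18}. Shifted objectives of a similar kind were used by Fain et al.~\cite{FMS18}.

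\begin{lemma}\label{lem:completion}
Let $W$ be a $(k,a)$-completion of $U$, and let $\nu=u(W\setminus U)$. Then, with $0/0=0$,
\begin{align}
\avg\Big[\frac{\one_c}{u(W)+a+1}\Big]&\le\frac1k\quad\text{for each }c\notin W,\label{eq:out}\\
|W\setminus U|&\le k\cdot\avg\Big[\frac{\nu}{\nu+u(U)+a}\Big].\label{eq:in}
\end{align}
Moreover, $W$ has loss at most $a+1$ for size $k$.
\end{lemma}
\begin{proof}
Adding $c\notin W$ does not increase the objective, which is~\eqref{eq:out}. Removing $c\in W\setminus U$ does not increase it either, so $k\cdot\avg[\one_c/(u(W)+a)]\ge1$. Summing over these candidates gives~\eqref{eq:in}.

Let $V$ be $(\ell,k)$-cohesive. If $W$ contains all the common candidates of $V$, then $\sat_V(W)\ge\ell$. Otherwise we apply~\eqref{eq:out} to a missing common candidate. By Jensen's inequality,
\[
\frac1k\ge\frac{|V|}{n}\cdot\frac1{\sat_V(W)+a+1}\ge\frac\ell k\cdot\frac1{\sat_V(W)+a+1}.\qedhere
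\]
\end{proof}

The last step uses only one common candidate outside $W$. Hence the guarantees of Theorems~\ref{thm:nested} and~\ref{thm:main} also hold for every group of at least $\ell n/k$ voters who approve a common unelected candidate, as in EJR+.

\section{Nested Committees for a Fixed Number of Sizes}

We start with exactly nested committees. The idea is to increase the shift by one at each enlargement.

\begin{theorem}\label{thm:nested}
For every election and all sizes $1\le k_1<\cdots<k_r\le m$ there are committees $W_1\subseteq\cdots\subseteq W_r$ such that $|W_j|=k_j$ and $W_j$ has loss at most $j$.
\end{theorem}
\begin{proof}
Let $U_0=\emptyset$, and let $U_j$ be a $(k_j,j-1)$-completion of $U_{j-1}$. By Lemma~\ref{lem:completion}, $U_j$ has loss at most $j$ for size $k_j$. We claim that $|U_j|\le k_j$. For $j=1$ this follows from~\eqref{eq:in}.

Let $j\ge2$, and put $M=|U_j\setminus U_{j-1}|$ and $z=u(U_j\setminus U_{j-1})/(u(U_{j-1})+j-1)$. Summing~\eqref{eq:out} for $U_{j-1}$ over the $M$ new candidates gives $\avg[z]\le M/k_{j-1}$. The function $z/(1+z)$ is increasing and concave, so~\eqref{eq:in} for $U_j$ yields
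\[
M\le k_j\cdot\avg\Big[\frac z{1+z}\Big]\le\frac{k_jM}{k_{j-1}+M}.
\]
Thus $M\le k_j-k_{j-1}$, and the claim follows by induction.

Now rank the members of $U_1$ first, then those of $U_2\setminus U_1$, and so on, with the remaining candidates at the end. The set $W_j$ of the top $k_j$ candidates contains $U_j$, so it has loss at most $j$.
\end{proof}

The loss in Theorem~\ref{thm:nested} does not depend on the sizes. It therefore vanishes when the candidates are divisible, which gives the following.

\begin{corollary}\label{cor:random}
For every election there is a random ranking such that, for all $k$ and $\ell$, each $(\ell,k)$-cohesive group has expected satisfaction at least $\ell$ from the top $k$ candidates.
\end{corollary}
\begin{proof}
Replace each candidate with $t$ copies, and apply Theorem~\ref{thm:nested} to the sizes $t,2t,\ldots,mt$. Put $W_0=\emptyset$, and let $x_{c,j}$ be the fraction of the copies of $c$ that lie in $W_j\setminus W_{j-1}$. The matrix $(x_{c,j})$ is doubly stochastic. By the Birkhoff--von Neumann theorem, some random ranking puts $c$ in position $j$ with probability $x_{c,j}$. An $(\ell,k)$-cohesive group is $(t\ell,tk)$-cohesive in the new election, so its expected satisfaction from the top $k$ candidates is at least $\ell-m/t$. The set of distributions over rankings is compact, and we take a limit point as $t\to\infty$.
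\end{proof}

\section{Almost Monotone Rules with Constant Loss}

In this section we prove our main theorem.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$. Every election has a ranking of the candidates such that, for each $k\in[m]$, some size-$k$ committee contains the top $\lceil(1-\eps)k\rceil$ candidates and has loss at most $28000/\eps$. In particular, there is an $\eps$-monotone rule with proportionality degree at least $\ell-28000/\eps$.
\end{theorem}

Throughout the section we fix
\[
b=18/\eps\qquad\text{and}\qquad a=1536\,b .
\]

\subsection{The Strategy of the Proof}

Each voter will have a personal price for one representative. At these prices a prefix of the ranking has a certain worth, and we call the excess of its worth over its size the \emph{reserve}. In Section~\ref{sec:extend} we show that a prefix can be completed with few seats if two error terms are small relative to the reserve.

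The ranking is built in phases. A phase computes a fractional extension of the current prefix together with its prices, as for the Nash product in divisible public goods~\cite{FGM16}. It then rounds this extension and lists it in a balanced order (Section~\ref{sec:order}).

The delicate point is the length of a phase. Each new phase reacts to the rounding errors of the previous one, and this has a cost. With phases of a predetermined length, these costs could add up as in Theorem~\ref{thm:nested}. We therefore end a phase only when the prices have moved by a prescribed amount, even if the committee grows by a huge factor in the meantime. In Section~\ref{sec:phase} we show that a movement of prices always increases the reserve, and that the increase pays for starting anew.

\subsection{When Can a Prefix Be Completed?}\label{sec:extend}

A \emph{price vector} is a vector $\pi\in\mathbb R_{>0}^N$. The \emph{value} of a candidate $c$ is $\pi(c)=\avg[\pi\one_c]$. For $P\subseteq C$ we define the \emph{worth vector}, the \emph{reserve} and the \emph{surplus} by
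\begin{gather*}
y(P,\pi)=\pi\cdot(u(P)+a),\qquad B(P,\pi)=\avg[y(P,\pi)]-|P|,\\
S(P,\pi)=\sum_{c\notin P}(\pi(c)-1)^+.
\end{gather*}
Adding a candidate $c$ to $P$ changes the reserve by $\pi(c)-1$.

\begin{lemma}\label{lem:extend}
Let $1\le|P|<k$, and suppose that some price vector $\pi$ satisfies
\[
S(P,\pi)+2\Var\big[\sqrt{y(P,\pi)}\big]\le\Big(1-\frac{|P|}k\Big)B(P,\pi).
\]
Then every $(k,a)$-completion of $P$ has at most $k$ members.
\end{lemma}
\begin{proof}
We omit the arguments $(P,\pi)$. The assumption implies $B\ge0$. Put $\kappa=|P|$, $g=k-\kappa$ and $t=\avg[y]=\kappa+B$. Let $W$ be a completion, $M=|W\setminus P|$, and $s=\pi\cdot u(W\setminus P)$. By~\eqref{eq:in} and the definition of the surplus,
\[
M\le\avg\Big[\frac{ks}{s+y}\Big]\qquad\text{and}\qquad\avg[s]=\sum_{c\in W\setminus P}\pi(c)\le M+S .
\]
For every $\lambda>0$ the AM--GM inequality gives
\[
\frac{ks}{s+y}-\lambda s=k+\lambda y-\frac{ky}{s+y}-\lambda(s+y)\le k+\lambda y-2\sqrt{k\lambda y}.
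\]
We take $\lambda=\kappa^2/(kt)$ and average over the voters:
\[
(1-\lambda)M\le\lambda S+k+\frac{\kappa^2}k-2\kappa\,\frac{\avg[\sqrt y]}{\sqrt t}.
\]
We have $\lambda\le\kappa/t$ and $\avg[\sqrt y]/\sqrt t=\sqrt{1-\Var[\sqrt y]/t}\ge1-\Var[\sqrt y]/t$. Hence
\[
(1-\lambda)M\le\frac{g^2}k+\frac\kappa t\big(S+2\Var[\sqrt y]\big)\le g\Big(\frac gk+\frac{\kappa B}{kt}\Big)=g(1-\lambda).
\]
Since $\lambda<1$, we conclude that $M\le g$.
\end{proof}

\subsection{Rounding and Ordering a Fractional Set}\label{sec:order}

The next lemma combines independent rounding with a variant of the classical greedy rearrangement of vectors in Hilbert space (see~\cite{KK97}). It is important for us that short prefixes have proportionally small squared errors. For vectors $f_c$ and a set $Y$ we write $f(Y)=\sum_{c\in Y}f_c$, and similarly for numbers.

\begin{lemma}\label{lem:order}
Let $(f_c)_{c\in J}$ be finitely many nonzero vectors in a Euclidean space, with pairwise nonnegative inner products. Let $x\in(0,1]^J$, $v=\sum_cx_cf_c$ and $Q=\sum_cx_c\|f_c\|^2$. Then there are a set $X\subseteq J$ containing every $c$ with $x_c=1$, and an order of $X$, such that:
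\begin{enumerate}
\item[(i)] $\|f(X)-v\|^2\le2Q$;
\item[(ii)] for each prefix $Y$ of $X$ there is $\theta\in[0,1]$ with $\|f(Y)-\theta v\|^2\le18\,\theta Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put each $c$ in $X$ independently with probability $x_c$. The expected value of $\|f(X)-v\|^2+\sum_{c\in X}\|f_c\|^2$ is at most $2Q$. Fix an outcome of positive probability for which this sum is at most $2Q$. Then (i) holds. The empty prefix satisfies (ii) with $\theta=0$, so we may assume that $X\neq\emptyset$.

For $c\in X$ let $\mu_c=\langle f_c,f(X)\rangle/\|f(X)\|^2>0$ and $g_c=f_c-\mu_cf(X)$. Then $\mu(X)=1$, $g(X)=0$ and $\|g_c\|\le\|f_c\|$. We build the order greedily. Appending $c$ to a prefix $Y$ increases $\|g(Y)\|^2$ by
\[
\Delta_c=2\langle g(Y),g_c\rangle+\|g_c\|^2 .
\]
Since $\sum_{c\in X\setminus Y}\langle g(Y),g_c\rangle=-\|g(Y)\|^2\le0$, we have $\sum_{c\in X\setminus Y}\Delta_c\le2Q$.

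As long as $\mu(Y)\le1/2$, some remaining $c$ has $\Delta_c\le4Q\mu_c$, and we append it. Once $\mu(Y)>1/2$, we append any remaining $c$ with $\langle g(Y),g_c\rangle\le0$. The steps of the second kind add at most $2Q\le4Q\mu(Y)$ in total. Thus every prefix satisfies $\|g(Y)\|^2\le8\theta Q$ with $\theta=\mu(Y)$. Finally, $f(Y)-\theta v=g(Y)+\theta(f(X)-v)$ has norm at most $\sqrt{8\theta Q}+\theta\sqrt{2Q}\le\sqrt{18\theta Q}$.
\end{proof}

\subsection{A Single Phase}\label{sec:phase}

Consider a triple $(U,\pi,T)$, where $U\subseteq C$, $\pi$ is a price vector, and $T>0$. One can think of $T$ as the budget of each voter. We associate three numbers with the triple:
\[
B=B(U,\pi),\qquad H=\avg\Big[\big(\sqrt{y(U,\pi)}-\sqrt T\big)^2\Big],\qquad\Psi=\avg\Big[a\pi+\frac{(a\pi)^2}T\Big].
\]
We call the triple a \emph{state} if
\begin{enumerate}
\item[(S1)] $\pi(c)\le1$ for each $c\notin U$,
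\item[(S2)] $H\le B/(8b)$, and
\item[(S3)] $\Psi\le96B$.
\end{enumerate}
Condition (S3) implies $B>0$. Its purpose is to bound $\avg[\pi]$, which is the scale of the rounding errors. The quadratic term in $\Psi$ allows us to maintain this bound by induction.

\begin{lemma}\label{lem:phase}
For every state $(U,\pi,T)$ with reserve $B$ there is a state $(U',\pi',T')$ with reserve $B'$ such that $U\subseteq U'$ and $(1+\frac1{4b})B\le B'\le T'$. Moreover, $U'\setminus U$ can be ordered so that, for each prefix $Y$, the set $P=U\cup Y$ satisfies
\begin{equation}\label{eq:good}
S(P,\pi')+2\Var\big[\sqrt{y(P,\pi')}\big]\le\frac9b\,B(P,\pi').
\end{equation}
\end{lemma}
\begin{proof}
Let $p=u(U)+a$ and $y=\pi p$.

\medskip\noindent\emph{Step 1: the fractional extension.} For a real $T'\ge T$, let $x\in[0,1]^{C\setminus U}$ maximize
\[
T'\cdot\avg[\ln q]-\sum_cx_c,\qquad\text{where }q=p+\sum_cx_c\one_c .
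\]
Since the logarithm is strictly concave, all maximizers have the same vector $q$. By compactness, this vector depends continuously on $T'$. Let $\pi'=T'/q$. The partial derivative of the objective with respect to $x_c$ is $\pi'(c)-1$, so
\begin{equation}\label{eq:kkt}
x_c>0\implies\pi'(c)\ge1,\qquad\qquad x_c<1\implies\pi'(c)\le1 .
\end{equation}
Let $z=\pi'p$ be the worth vector of $U$ at the new prices. Note that $z\le T'$. We put
\[
M=\sum_cx_c,\qquad S=S(U,\pi'),\qquad B'=T'-|U|-M,\qquad\sigma=B'-B .
\]
By~\eqref{eq:kkt} we have $M+S=\sum_cx_c\pi'(c)=\avg[\pi'(q-p)]=T'-\avg[z]$. Therefore
\begin{equation}\label{eq:reserve}
B'=B(U,\pi')+S\qquad\text{and}\qquad\sigma=S+\avg[z-y].
\end{equation}
By (S1) we have $M\ge\sum_cx_c\pi(c)=T'\avg[y/z]-\avg[y]$. Therefore
\begin{equation}\label{eq:old}
\sigma=T'-M-\avg[y]\le T'\big(1-\avg[y/z]\big).
\end{equation}

\medskip\noindent\emph{Step 2: a movement of prices increases the reserve.} Let
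\[
\gamma=1-T/T',\qquad d=|\sqrt y-\sqrt T|,\qquad e=|\sqrt z-\sqrt T|,\qquad K=\avg[e^2],
\]
and recall that $H=\avg[d^2]$. Combining~\eqref{eq:reserve} with $T/T'$ times~\eqref{eq:old} gives
\[
\gamma\sigma\ge S+\avg\Big[z+\frac{Ty}z-y-T\Big]=S+\avg\Big[\big(\sqrt z-\sqrt{Ty/z}\big)^2-d^2\Big].
\]
For each voter, $G=(Ty)^{1/4}$ lies between $\sqrt y$ and $\sqrt T$. Hence
\[
\big(\sqrt z-\sqrt{Ty/z}\big)^2=(\sqrt z-G)^2\Big(1+\frac G{\sqrt z}\Big)^2\ge(\sqrt z-G)^2\ge\frac{e^2}2-d^2 .
\]
Writing $Z=2S+K$, we obtain
\begin{equation}\label{eq:gain}
\gamma\sigma\ge\frac Z2-2H .
\end{equation}

\medskip\noindent\emph{Step 3: the length of the phase.} The quantity $Z$ is a continuous function of $T'$. For $T'=T$ we have $\gamma=0$, so~\eqref{eq:gain} and (S2) give $Z\le4H\le B/(2b)$. On the other hand, $z\ge T'a/(a+m)$, so $Z\to\infty$ as $T'\to\infty$. We can thus fix $T'>T$ such that
\[
Z=B/b .
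\]
Then $H\le Z/8$, and~\eqref{eq:gain} gives $\gamma\sigma\ge Z/4$. In particular $\sigma\ge B/(4b)$. The inequality $B'\le T'$ holds by definition.

\medskip\noindent\emph{Step 4: bounding the new prices.} Let $\Psi'=\avg[a\pi'+(a\pi')^2/T']$ and $\alpha=a/p\le1$, so that $a\pi=\alpha y$ and $a\pi'=\alpha z$. Since $z\le T'$ and $T\le T'$,
\[
\frac{z^2}{T'}-T=\frac{z^2-T^2}{T'}-\gamma T\le2(z-T)^+-\gamma T,\qquad T-\frac{y^2}T\le2(T-y)^+ .
\]
Further, $(z-T)^+\le2\sqrt T\,e+e^2$ and $(T-y)^+\le2\sqrt T\,d$. Consequently,
\begin{align*}
\alpha(z-y)+\alpha^2\Big(\frac{z^2}{T'}-\frac{y^2}T\Big)
&\le3\alpha\big((z-T)^++(T-y)^+\big)-\alpha^2\gamma T\\
&\le3e^2+6\alpha\sqrt T(d+e)-\alpha^2\gamma T\\
&\le3e^2+\frac{9(d+e)^2}\gamma\le\frac{21(d^2+e^2)}\gamma .
\end{align*}
The average of the left-hand side is $\Psi'-\Psi$. As $H+K\le\frac98Z$ and $Z/\gamma\le4\sigma$, we get $\Psi'-\Psi\le96\sigma$. Together with (S3) this yields
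\begin{equation}\label{eq:prices}
\Psi'\le96B'\qquad\text{and hence}\qquad\avg[\pi']\le\frac{96B'}a=\frac{B'}{16b}.
\end{equation}

\medskip\noindent\emph{Step 5: the new state.} We apply Lemma~\ref{lem:order} with $J=\{c\colon x_c>0\}$, the vectors $f_c=\pi'\one_c$, and the norm $\|f\|^2=\avg[f^2]$. These vectors are nonnegative, and they are nonzero by~\eqref{eq:kkt}. Here
\[
v=\pi'(q-p)=T'-z\qquad\text{and}\qquad Q=\avg[\pi'v]\le T'\avg[\pi'] .
\]
Let $X$ be the resulting ordered set, and let $U'=U\cup X$.

By~\eqref{eq:kkt}, each member of $X$ has value at least $1$, and each candidate outside $U'$ has value at most $1$. This gives (S1). It also gives $B(U',\pi')=B(U,\pi')+S$, which equals $B'$ by~\eqref{eq:reserve}. Condition (S3) now follows from~\eqref{eq:prices}. Finally, $y(U',\pi')-T'=f(X)-v$, so
\[
\avg\Big[\big(\sqrt{y(U',\pi')}-\sqrt{T'}\big)^2\Big]\le\frac{\|f(X)-v\|^2}{T'}\le2\avg[\pi']\le\frac{B'}{8b}.
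\]
Thus (S2) holds, and $(U',\pi',T')$ is a state.

\medskip\noindent\emph{Step 6: the prefixes.} Let $Y$ be a prefix of $X$, let $\theta$ be as in Lemma~\ref{lem:order}, and let $P=U\cup Y$. Put
\[
w=y(P,\pi')=z+f(Y),\qquad\bar w=z+\theta v=(1-\theta)z+\theta T',\qquad t=(1-\theta)T+\theta T'.
\]
If $\theta=0$, then $w=\bar w$. Otherwise $(\sqrt w-\sqrt{\bar w})^2\le(w-\bar w)^2/(\theta T')$, because $\bar w\ge\theta T'$. In both cases
\[
\avg\big[(\sqrt w-\sqrt{\bar w})^2\big]\le18\avg[\pi'] .
\]
The numbers $\sqrt{\bar w_i}$ and $\sqrt t$ are the lengths of the planar vectors $(\sqrt{(1-\theta)z_i},\sqrt{\theta T'})$ and $(\sqrt{(1-\theta)T},\sqrt{\theta T'})$. The triangle inequality thus gives $|\sqrt{\bar w}-\sqrt t|\le e$. It follows that
\[
\Var[\sqrt w]\le\avg\big[(\sqrt w-\sqrt t)^2\big]\le2K+36\avg[\pi'] .
\]
Using $S(P,\pi')\le S$, $Z\le B'/b$ and~\eqref{eq:prices}, we get
\[
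S(P,\pi')+2\Var[\sqrt w]\le4Z+72\avg[\pi']\le\frac{8.5\,B'}b .
\]
The members of $Y$ have value at least $1$, and $S\le Z/2\le B'/(2b)$ with $b\ge18$. Hence $B(P,\pi')\ge B(U,\pi')=B'-S\ge\frac{35}{36}B'$. Since $8.5\cdot\frac{36}{35}<9$, inequality~\eqref{eq:good} follows.
\end{proof}

\subsection{Assembling the Ranking}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The triple with $U=\emptyset$, $\pi\equiv1$ and $T=a$ is a state, since $B=a$, $H=0$ and $\Psi=2a$. Starting from it, we apply Lemma~\ref{lem:phase} repeatedly, and append the new candidates to the ranking in the order given by the lemma. The reserve grows geometrically and never exceeds $T$, so after finitely many phases $T>n(a+m)$. The prices of that phase are at least $T/(a+m)>n$. By (S1), every candidate with at least one supporter has then been ranked. We put the other candidates at the end.

Fix $k\in[m]$. If $k<2/\eps$, we take the top $k$ candidates, whose loss is at most $k<2/\eps$. Otherwise, let $P$ consist of the top $\lceil(1-\eps)k\rceil$ candidates. Then $|P|\ge1$ and
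\[
1-\frac{|P|}k\ge\frac\eps2=\frac9b .
\]
If $P$ contains every candidate who has a supporter, then $P$ has loss at most $0$ for size $k$. If not, then $P$ satisfies~\eqref{eq:good} for the prices of some phase. By Lemma~\ref{lem:extend}, a $(k,a)$-completion of $P$ has at most $k$ members, and by Lemma~\ref{lem:completion} its loss for size $k$ is at most $a+1\le28000/\eps$. In both cases we fill the remaining seats arbitrarily.

For $k<k'$, both committees contain the top $\lceil(1-\eps)k\rceil$ candidates. The rule that returns these committees is therefore $\eps$-monotone.
\end{proof}

\section{The Limits of the Tradeoff}

We now show that Theorems~\ref{thm:nested} and~\ref{thm:main} are tight up to constant factors. The bounds apply to all rules.

\begin{theorem}\label{thm:hard}
Let $L\ge0$ be an integer.
\begin{enumerate}
\item[(i)] If $r>128L$, then there are an election and $r$ sizes for which no nested committees of these sizes all have loss at most $L$.
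\item[(ii)] If $0\le\eps\le1/(256L+384)$, then no $\eps$-monotone rule has loss at most $L$.
\end{enumerate}
\end{theorem}

Both parts use the same elections. Every party in them is approved by about half of the voters. The voters who happen to be underrepresented by a committee tend to support a party that is slightly smaller than one half, and such parties have to be given seats. In a much larger committee these seats are a small waste. The waste from different committee sizes adds up.

\paragraph{The election.} Fix $L$ and $r$, and let $D=16L+24$. Let $M$ be a large integer, and put $k_j=(16D)^jM$ for $j\in[r]$. Below, $o(1)$ refers to $M\to\infty$ and is uniform over all parties and committees. Let $I=[k_r+1]$, $\beta_0=0$, and $\beta_j=D/k_j$ for $j\in[r]$.

A \emph{party} is a triple $P=(h,j,F)$ consisting of an \emph{index} $h\in I$, a \emph{level} $j\in\{0,\ldots,r\}$, and a set $F\subseteq I$. We require $F=\emptyset$ if $j=0$, and $|F|\le k_j$ otherwise. Each party has $k_r$ candidates, and a voter approves either all or none of them. Let $\chi_F\in\mathbb R^I$ denote the indicator vector of $F$, and define
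\[
\delta_P=\beta_j/8,\qquad w_P=\beta_j\chi_F,\qquad v_P=\tfrac12\chi_{\{h\}}-w_P .
\]

We describe the ballot of a random voter. She first draws $\xi\in\{-1,1\}^I$ uniformly. Then she approves each party $P$ independently, with probability
\[
q_P(\xi)=\tfrac12\big(1-\delta_P+\langle v_P,\xi\rangle\big),
\]
truncated to $[0,1]$. All the probabilities are rational, so some finite profile realizes this distribution exactly.

For a candidate $c$ we write $\delta_c$, $w_c$ and $v_c$ for the parameters of her party. The \emph{waste} of a committee $W$ is $\Lambda(W)=\sum_{c\in W}\delta_c$.

\begin{lemma}\label{lem:hard}
Let $M$ be large enough, let $j\in[r]$, and let $W$ be a committee of size $k_j$ with loss at most $L$. Then $\Lambda(W)\le2L+o(1)$, and $W$ contains at least $k_j/(8D)$ candidates of level $j$.
\end{lemma}
\begin{proof}
We first check that truncation is negligible. Since $\delta_P\le1/4$, it affects $q_P(\xi)$ only if $|\langle w_P,\xi\rangle|>1/4$. Hoeffding's inequality~\cite{Hoe63} states that $\Pr[|\langle w,\xi\rangle|>s]\le2\exp(-s^2/(2\|w\|_2^2))$ for $w\ne0$. As $\|w_P\|_2^2\le D^2/M$, truncation has probability at most $2\exp(-M/(32D^2))$. Moreover, $|q_P|\le D$. Hence, up to errors that are exponentially small in $M$, the fraction of voters who approve $P$ is $(1-\delta_P)/2$, and the fraction who approve two distinct parties $P$ and $P'$ is
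\[
\mathbb E[q_Pq_{P'}]=\tfrac14\big((1-\delta_P)(1-\delta_{P'})+\langle v_P,v_{P'}\rangle\big).
\]
Let $k=k_j=O(M)$ and $y=\sum_{c\in W}v_c$. If a party $P$ has no member in $W$, then the group $V(P)$ of its supporters satisfies
\begin{equation}\label{eq:sat}
\sat_{V(P)}(W)=\frac{k-\Lambda(W)}2+\frac{\langle v_P,y\rangle}{2(1-\delta_P)}+o(1).
\end{equation}
This group is $(\ell,k)$-cohesive for $\ell=\lfloor k|V(P)|/n\rfloor$.

Let $F$ be the set of indices of the members of $W$. Since $|F|\le k<|I|$, we can pick $h\in I\setminus F$. No party with index $h$ has a member in $W$, and $y_h\le0$.

Consider first the party $(h,0,\emptyset)$. Exactly half of the voters approve it, so $\ell=k/2$. By~\eqref{eq:sat}, their satisfaction is at most $(k-\Lambda(W))/2+o(1)$. Thus $\Lambda(W)\le2L+o(1)$.

Next, consider the party $(h,j,F)$, for which $\ell\ge k/2-D/16-1-o(1)$. Suppose that $\langle\chi_F,y\rangle>k/4$. By~\eqref{eq:sat}, the satisfaction of its supporters is then at most $k/2-D/8+o(1)$. This falls short of $\ell$ by at least $D/16-1-o(1)=L+\frac12-o(1)$, a contradiction. So $\langle\chi_F,y\rangle\le k/4$. The index of each member of $W$ lies in $F$, and therefore
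\begin{equation}\label{eq:cancel}
\sum_{c\in W}\langle\chi_F,w_c\rangle=\frac k2-\langle\chi_F,y\rangle\ge\frac k4 .
\end{equation}
Each term of this sum is at most $D$. We split the sum by levels.
\begin{itemize}
\item Candidates of level $0$ contribute nothing.
\item A candidate of level above $j$ contributes at most $k\cdot D/(16Dk)=1/16$. Together, these candidates contribute at most $k/16$.
\item A candidate $c$ of level between $1$ and $j-1$ has $\delta_c\ge2D^2/k$. Since $\Lambda(W)\le2L+1\le D/8$, there are at most $k/(16D)$ such candidates in $W$. Together, they contribute at most $k/16$.
\end{itemize}
By~\eqref{eq:cancel}, the candidates of level $j$ contribute at least $k/8$. Hence there are at least $k/(8D)$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $W_1,\ldots,W_r$ be committees of sizes $k_1,\ldots,k_r$, each with loss at most $L$, and suppose that $|W_j\setminus W_r|\le\eps k_j$ for each $j$. By Lemma~\ref{lem:hard}, $W_r$ contains at least $k_j(\frac1{8D}-\eps)$ candidates of level $j$. Each of them adds $D/(8k_j)$ to the waste, so
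\[
\frac r{64}\,(1-8D\eps)\le\Lambda(W_r)\le2L+o(1).
\]
For (i) we take $\eps=0$. For (ii) we have $\eps\le1/(16D)$, and we take $r=256L+1$. In both cases the left-hand side is a constant greater than $2L$, which is a contradiction for large $M$.
\end{proof}

The last argument is linear in the numbers $|W_j\setminus W_r|$. Part (ii) therefore also applies to randomized rules whose loss is always at most $L$ and which dismiss at most $\eps k$ winners in expectation.

\section{Conclusion}

We have determined, up to constant factors, the rate at which additive proportionality guarantees can be exchanged for stability under enlargement. Leaving an $\eps$-fraction of the seats provisional costs $\Theta(1/\eps)$ representatives, and exact nestedness for $r$ sizes costs $\Theta(r)$. Neither cost grows with the entitlement of a group, in contrast to the losses of Phragm\'en's Sequential Rule and Sequential PAV. For a designer who expects only a few enlargements, Theorem~\ref{thm:nested} is the relevant result, since each enlargement costs at most one representative.

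Three questions seem particularly interesting. First, Theorem~\ref{thm:main} says nothing about groups with $\ell\le28000/\eps$. Is there a simple polynomial-time rule that achieves the same tradeoff with a small constant and also protects small groups? Second, our hard elections have exponentially many candidates. How does the tradeoff change when $m$ is polynomial in $k$? Third, Theorem~\ref{thm:hard} concerns averages and does not apply to EJR. Can the dependence on $\eps$ be removed if only one member of each cohesive group needs to have $\ell-O(1)$ representatives?

\end{document}
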